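# MINIMAX ESTIMATION OF $\mathbb P(X<Y)$ WITHOUT FOURIER CONDITIONS ON THE ERROR DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\theta=\mathbb P(X<Y)$ from two independent samples observed with additive errors. The error densities are known, may vary between observations, and are bounded by a fixed multiple of $(1+x^2)^{-1}$. Nothing is assumed about their Fourier transforms. When the density of $X-Y$ lies in a Hölder ball, we determine the minimax root mean square error up to constant factors: it is that of the harder of the two one-sample problems of estimating a distribution function at a point. We compute the rate for two families of errors, which include the Laplace, uniform and triangular densities. We also show that the usual estimators, which average a kernel over pairs of observations, cannot be optimal in general. For uniform errors of equal width, two samples of size $n$, and densities in a Sobolev ball of order $\beta\ge0$ with no tail condition, the minimax rate is $n^{-(2\beta+1)/(4\beta+3)}$, while no pairwise average converges faster than $n^{-(2\beta+1)/(4\beta+7/2)}$.

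**Keywords.** Deconvolution, error density, minimax rate, isotonic regression, U-statistic.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be copies of independent random variables $X$ and $Y$ with unknown densities $f_X$ and $f_Y$. The quantity of interest is

$$\theta=\theta(f_X,f_Y):=\mathbb P(X<Y),\tag{1}$$

and the available data are

$$X_j'=X_j+\zeta_j,\qquad Y_k'=Y_k+\eta_k,\qquad j=1,\dots,n;\ k=1,\dots,m.\tag{2}$$

All the variables $X_j,Y_k,\zeta_j,\eta_k$ are independent, and the errors have known densities $g_{\zeta,j}$ and $g_{\eta,k}$. Throughout the paper we assume that, for a fixed $A$, every error density $g$ satisfies

$$g(x)\le \frac{A}{1+x^2},\qquad x\in\mathbb R.\tag{3}$$

This covers the normal, Laplace and Cauchy densities and every bounded density with compact support.

The number $\theta$ is the area under the ROC curve of a diagnostic marker (Bamber [1]) and the reliability in the stress-strength model (Kotz et al. [16]). Without errors it is estimated by the Wilcoxon-Mann-Whitney statistic. Errors bias this statistic (Coffin-Sukhatme [5]), and Kim-Gleser [15] proposed a SIMEX correction.

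Deconvolution estimators have been developed for one family of errors at a time. Dattner [6] obtained minimax and adaptive estimators for supersmooth errors. Trong et al. [22] treated compactly supported errors, and Trong et al. [21] allowed them to be heteroscedastic. Phuong-Thuy [18] considered unknown error laws. Our starting point is Trong-Nguyen [20], where a ridge estimator is shown to converge under Laplace errors at a polynomial rate, with an exponent below $1/20$.

These works leave two general questions open. How accurately can $\theta$ be estimated under given error densities? Can this accuracy always be reached by averaging a corrected Mann-Whitney kernel over the pairs $(X_j',Y_k')$, as in [6, 20, 21, 22]? We answer the first question, up to constants, for all errors satisfying (3) when the density of $X-Y$ lies in a Hölder ball. The answer to the second is negative, already for uniform errors. A pairwise average has to remove the combined error $\zeta-\eta$, whereas our estimator pays for $\zeta$ and $\eta$ only separately.

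Several earlier ideas are used. The description of the risk for a *linear* functional by a modulus of continuity is due to Donoho-Liu [9] and Juditsky-Nemirovski [14], and our Lemma 1 follows the duality argument of Polyanskiy-Wu [19]. That theory does not apply to $\theta$, which is a bilinear functional on a nonconvex class. One-sample deconvolution of distribution functions with a nonvanishing Fourier transform was studied by Fan [11] and Dattner et al. [7, 8]. Our treatment of periodic zeros adapts the lattice kernels of Belomestny-Goldenshluger [2] and Goldenshluger-Kim [13], who showed how the multiplicity of the zeros affects density estimation. Isotonic deconvolution estimators go back to van Es et al. [10]. For quadratic functionals, U-statistics attain the minimax rates under the standard errors of Butucea [3], while Cai-Low [4] showed that quadratic estimators can fail in Gaussian sequence models.

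We use the following notation. The Fourier transform of $h$ is $h^{\mathcal F}(t)=\int e^{itx}h(x)\,dx$, and its support is called the spectrum of $h$. For an integrable kernel $h$ we put $h_T(x)=Th(Tx)$. We write $\langle t\rangle=1+|t|$ and $Z=X-Y$, and $F_p$ is the distribution function of $p$. The Hellinger distance is given by $d_{\mathrm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n,m,T,f_X,f_Y$.

## 2. MAIN RESULTS

For $s=l+\alpha$ with an integer $l\ge0$ and $0<\alpha\le1$, let

$$\|h\|_{(s)}=\max_{0\le r\le l}\|h^{(r)}\|_\infty+\sup_{x\ne y}\frac{|h^{(l)}(x)-h^{(l)}(y)|}{|x-y|^\alpha},$$

and let $\|h\|_{(0)}=\|h\|_\infty$. Denote by $\Sigma_{s,C}$ the set of probability densities with $\|h\|_{(s)}\le C$. For $s,\beta\ge0$ and $C>0$ we consider three classes of pairs $(f_X,f_Y)$:

$$\begin{aligned}
\mathfrak H_{s,C}&=\{f_Z\in\Sigma_{s,C}\},\\
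\mathfrak F_{\beta,C}&=\Big\{\int|f_X^{\mathcal F}||f_Y^{\mathcal F}|(1+t^2)^\beta dt\le C\Big\},\\
\mathfrak S_{\beta,C}&=\Big\{\int|f^{\mathcal F}|^2(1+t^2)^\beta dt\le C\ \text{ for }f=f_X,f_Y\Big\}.
\end{aligned}$$

The second is the class of [20, 21, 22]. The Cauchy-Schwarz inequality and Fourier inversion give

$$\mathfrak S_{\beta,C}\subset\mathfrak F_{\beta,C}\subset\mathfrak H_{2\beta,C}.\tag{4}$$

The minimax risk over a class $\mathfrak G$ is $\mathcal R(\mathfrak G)=\inf_{\hat\theta}\sup_{\mathfrak G}(\mathbb E|\hat\theta-\theta|^2)^{1/2}$, where the infimum is over all estimators.

For probability measures $p,q$ define, with $0/0=0$,

$$D_\zeta(p,q)=\sum_{j=1}^n\int\frac{((p-q)*g_{\zeta,j})^2}{(p+q)*g_{\zeta,j}},$$

$$\rho_\zeta=\sup\{F_p(0)-F_q(0):\ p,q\in\Sigma_{s,C},\ D_\zeta(p,q)\le1\}.\tag{5}$$

The quantities $D_\eta$ and $\rho_\eta$ are defined in the same way from the $m$ densities $g_{\eta,k}$. Each of $\rho_\zeta,\rho_\eta$ involves one sample only.

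Our estimator uses three fixed even kernels. Let $G$ be the average of the translates by $\pm1$ of the density $(1-\cos x)/(\pi x^2)$. Then

$$G(x)\asymp(1+x^2)^{-1},\qquad G^{\mathcal F}(t)=(1-|t|)_+\cos t,$$

where the lower bound follows from $\cos(x-1)+\cos(x+1)\le2\cos1$. Let $K$ be a real even Schwartz function such that $K^{\mathcal F}=1$ on $[-\frac14,\frac14]$ and $K^{\mathcal F}=0$ outside $[-\frac12,\frac12]$. Define $J$ by $J^{\mathcal F}=K^{\mathcal F}/(G^{\mathcal F})^2$ on $[-\frac12,\frac12]$ and $J^{\mathcal F}=0$ elsewhere. This transform is Lipschitz with compact support, so $J$ is integrable.

For $T\ge1$ let $H_T$ be the distribution function of $G_T$, and put

$$\omega_\zeta(T)=\sup\{(H_T*(p-q))(0):\ D_\zeta(p,q)\le1\},$$

where $p,q$ now range over all probability measures. Define $\omega_\eta(T)$ likewise. The estimator is constructed in three steps.

First, we estimate the distribution function $M_X=H_T*f_X$ linearly. Write $\omega=\omega_\zeta(T)$. By Lemma 1 below, there are bounded functions $w_j$ and a number $c_0$ with

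$$\Big\|\sum_jw_j*g_{\zeta,j}+c_0-H_T\Big\|_\infty\le\omega,\qquad\Big\|\sum_jw_j^2*g_{\zeta,j}\Big\|_\infty\le2\omega^2.\tag{6}$$

By Lemma 2, there are $b=b(A)>0$ and integrable functions $V_j$ with $V_j*g_{\zeta,j}=K_b$. Set

$$\hat M_X(y)=\sum_{j=1}^n\Big(w_j-w_j*K_b+\frac1nH_T*V_j\Big)(y-X_j').$$

Second, we make the estimate monotone by the max-min formula of isotonic regression. Let $\tilde M_X(y)$ be the projection onto $[0,1]$ of

$$\sup_{u<y}\ \inf_{v>y}\ \frac1{v-u}\int_u^v\hat M_X(t)\,dt.\tag{7}$$

This function is nondecreasing. Let $\tilde\mu_X$ be the probability measure on $[-\infty,\infty]$ with $\tilde\mu_X[-\infty,y]=\tilde M_X(y+)$ for real $y$. Construct $\tilde\mu_Y$ from the second sample in the same way.

Third, we compare the two measures and correct for the smoothing:

$$\tilde Q(v)=(\tilde\mu_X\otimes\tilde\mu_Y)\{(x,y):x\le y+v\},\qquad\hat\theta_T=\int J_T(v)\tilde Q(v)\,dv.\tag{8}$$

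**Proposition 2.1** Assume (2) and (3). For all densities $f_X,f_Y$ and all $T\ge1$,

$$\big(\mathbb E|\hat\theta_T-(F_Z*K_T)(0)|^2\big)^{1/2}\le C_0\big(\omega_\zeta(T)+\omega_\eta(T)\big),$$

where $C_0$ depends only on $A$.

No term of this bound involves the two error laws together. This leads to our main result.

**Theorem 2.2** Assume (2) and (3), and let $s\ge0$, $C>0$. For all $n,m\ge1$,

$$\frac1{12}\max(\rho_\zeta,\rho_\eta)\le\mathcal R(\mathfrak H_{s,C})\le C_1\max(\rho_\zeta,\rho_\eta),$$

where $C_1$ depends only on $A,s,C$. Moreover, $\rho_\zeta$ is, up to such constants, the minimax risk for estimating $F_X(0)$ from $X_1',\dots,X_n'$ over $f_X\in\Sigma_{s,C}$. The same holds for $\rho_\eta$ and the second sample.

To obtain explicit rates, suppose from now on that the errors are identically distributed within each sample, with densities $g_\zeta$ and $g_\eta$. We use two conditions on an error density $g$, both with $a>1/2$.

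**(S)** *At most simple zeros.* The density $g$ is symmetric, $g^{\mathcal F}\in C^2$, and
$$|g^{\mathcal F}(t)|+|(g^{\mathcal F})'(t)|\asymp\langle t\rangle^{-a},\qquad|(g^{\mathcal F})''(t)|\lesssim\langle t\rangle^{-a}.$$
In this case we put $\nu=1$.

**(P)** *Periodic zeros of multiplicity $\nu\ge1$.* For some $d>0$ and $\phi\in C^1$,
$$g^{\mathcal F}(t)=\phi(t)\Big(\frac{e^{idt}-1}{idt}\Big)^\nu,\qquad|\phi(t)|\asymp\langle t\rangle^{\nu-a},\qquad|\phi'(t)|\lesssim\langle t\rangle^{\nu-a}.$$

The Laplace density satisfies (S) with $a=2$. By the standard properties of Bessel functions, (S) also holds for the densities proportional to $(1-x^2)^{a-1}$ on $[-1,1]$, $a\ge1$. A sum of $\nu$ independent uniform variables of equal width satisfies (P) with $a=\nu$.

**Theorem 2.3** Let $\beta\ge0$, $C>0$ and $\kappa=2\beta+1$. Suppose that each of $g_\zeta,g_\eta$ satisfies (3) and one of (S), (P), with its own parameters. Put

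$$r_n(g)=n^{-\kappa/(2\nu\kappa+2a-1)}.$$

Then

$$\mathcal R(\mathfrak F_{\beta,C})\asymp\mathcal R(\mathfrak H_{2\beta,C})\asymp r_n(g_\zeta)+r_m(g_\eta).$$

If both densities satisfy (P), then $\mathcal R(\mathfrak S_{\beta,C})$ has the same order.

In particular, the minimax rate in the Laplace problem of [20] is $\min(n,m)^{-(2\beta+1)/(4\beta+5)}$.

Finally, we show that a nonlinear step such as (7) cannot in general be avoided. A *pairwise average* is a U-statistic of degree $(1,1)$,

$$\frac1{nm}\sum_{j=1}^n\sum_{k=1}^m\Delta(X_j',Y_k').$$

The kernel $\Delta$ is any nonrandom function that is square integrable under the laws in the class. It may depend on $n,m$, the class and the error densities. Let $\mathcal R^U(\mathfrak G)$ be the minimax risk among pairwise averages. Define $D_{\zeta-\eta}$ and $\rho_{\zeta-\eta}$ as in (5), for $nm$ observations whose errors all have the density of $\zeta_1-\eta_1$.

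**Theorem 2.4** For any $g_\zeta,g_\eta$ satisfying (3), any $s\ge0$ and any $C>0$,

$$\mathcal R^U(\mathfrak H_{s,C})\ge\rho_{\zeta-\eta}/12.$$

If $g_\zeta=g_\eta$ satisfies (3) and (P), and $n=m$, then for $\beta\ge0$, $\kappa=2\beta+1$ and each class $\mathfrak G$ in (4),

$$\mathcal R(\mathfrak G)\asymp n^{-\kappa/(2\nu\kappa+2a-1)},\qquad\mathcal R^U(\mathfrak G)\gtrsim n^{-\kappa/(2\nu\kappa+2a-1/2)}.$$

For example, take uniform errors of equal width and densities in an $L^2$ ball. The minimax rate is $n^{-1/3}$, and no pairwise average does better than $n^{-2/7}$.

## 3. CONCLUSIONS

For known errors satisfying (3) and a Hölder condition on the density of $X-Y$, estimating $\mathbb P(X<Y)$ is as hard as the harder of two one-sample problems, up to a constant. Pairwise averages must in addition deconvolve $\zeta-\eta$ from $nm$ observations. For equal sample sizes and a common error density satisfying (P), this costs a power of $n$.

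On the smaller class $\mathfrak F_{\beta,C}$, Theorem 2.2 gives an upper bound for all errors satisfying (3), and we have proved it sharp under (S) and (P). The choice of $T$ uses the smoothness parameters. None of the classes restricts the tails of $X$ and $Y$. The lower bounds under (P) use widely spread densities concentrated near a lattice, so tail conditions may permit faster rates.

## 4. PROOFS

We use the following properties of $D=D_\zeta$, writing $g_j=g_{\zeta,j}$.

* Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)\le x+y$, we have $\sum_jd_{\mathrm H}^2(p*g_j,q*g_j)\le D(p,q)\le2n$.
* The function $D$ is symmetric, jointly convex and invariant under common translations. Hence it does not increase when $p$ and $q$ are convolved with the same probability measure.
* *Shrinking by $\lambda\in[0,1]$*, that is, replacing $p,q$ by $\frac12(p+q)\pm\frac\lambda2(p-q)$, multiplies $p-q$ by $\lambda$ and $D$ by $\lambda^2$.

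The last property gives

$$(H_T*(p-q))(0)\le\omega\max\big(1,\sqrt{D(p,q)}\big).\tag{9}$$

Taking point masses that tend to $\mp\infty$, we obtain $\omega\ge(2n)^{-1/2}$.

To prove Proposition 2.1, we need three lemmas.

**Lemma 1** There are bounded Borel functions $w_j$ and a number $c_0$ satisfying (6).

**Proof.** Ky Fan's theorem [12] states that $\min_w\sup_z\Phi=\sup_z\min_w\Phi$ if $w$ ranges over a compact convex set, $z$ ranges over a convex set, and the real function $\Phi$ is convex and lower semicontinuous in $w$ and concave in $z$. Let $w=(w_j)$ range over the weak-* compact set $\{\|w_j\|_\infty\le2\omega\text{ for all }j\}$, and put

$$\Phi(w;p,q)=\Big(\big(H_T-\sum_jw_j*g_j\big)*(p-q)\Big)(0)+\frac1{4\omega}\sum_j\big(w_j^2*g_j*(p+q)\big)(0).$$

This is affine in $(p,q)$. It is convex and weak-* lower semicontinuous in $w$, because $\int w^2h=\sup_{v\in L^\infty}\int(2wv-v^2)h$ for integrable $h\ge0$.

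For fixed $p,q$, the minimum is attained at

$$w_j(-x)=2\omega\,\frac{(g_j*(p-q))(x)}{(g_j*(p+q))(x)}.$$

Its value is $(H_T*(p-q))(0)-\omega D(p,q)$, which is at most $\omega$ by (9). Hence some $w$ satisfies $\Phi(w;p,q)\le\omega$ for all $p,q$. Two arbitrary point masses show that the oscillation of $H_T-\sum_jw_j*g_j$ is at most $\omega$. Two equal point masses give the second inequality in (6). ∎

**Lemma 2** Let $g$ be a density satisfying (3).

(a) For $\delta>0$ we have $(G_\delta*g)(x)\ge c(A,\delta)(1+x^2)^{-1}$, with $c(A,\delta)>0$.

(b) There are $b=b(A)\in(0,1]$ and a function $V$ such that $V*g=K_b$ and $\|V\|_1\le2\|K\|_1$.

**Proof.** By (3), the interval $[-4A,4A]$ has mass at least $1/2$ under $g$. Together with $G(x)\asymp(1+x^2)^{-1}$, this gives (a).

For (b), put $N=K_{2b}-K_{2b}*g$. By (3), for $b$ small enough,

$$\|N\|_1\le\int\min\big(2\|K\|_1,\,2b|x|\|K'\|_1\big)g(x)\,dx\le\tfrac12.$$

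On the spectrum of $K_b$ we have $N^{\mathcal F}=1-g^{\mathcal F}$. Thus $V=K_b*\sum_{l\ge0}N^{*l}$ has the required properties. ∎

**Lemma 3** For every $f_X$ and every $y\in\mathbb R$, we have $\mathbb E|\tilde M_X(y)-M_X(y)|^2\lesssim\omega^2$, with a constant depending only on $A$.

**Proof.** For a bounded function $h$, let $\mathcal M_y(h)$ be the supremum of $\big||I|^{-1}\int_Ih\big|$ over intervals $I$ having $y$ as an endpoint. Let $\mathcal M_y^1(h)$ be the supremum restricted to $|I|\le1$. Both are seminorms.

An average over $[u,v]$ with $u<y<v$ is a convex combination of the averages over $[u,y]$ and $[y,v]$. Formula (7), applied to the continuous nondecreasing function $M_X$, returns $M_X(y)$. Therefore

$$|\tilde M_X(y)-M_X(y)|\le\mathcal M_y(\hat M_X-M_X).$$

Put $r=\sum_jw_j*g_j+c_0-H_T$. Then $\mathbb E\hat M_X-M_X=(r-r*K_b)*f_X$, which is bounded by $(1+\|K\|_1)\omega$. The centred part of $\hat M_X$ is $e_0+e-e*K_b$, where $e$ and $e_0$ are the centred versions of

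$$t\mapsto\sum_jw_j(t-X_j')\qquad\text{and}\qquad t\mapsto\frac1n\sum_j(H_T*V_j)(t-X_j'),$$

respectively. By (6), $\mathbb Ee(t)^2\le2\omega^2$ for every $t$. Below, the $\varepsilon_j$ are independent random signs.

*Step 1: the term $e_0$.* Since $\|G_T*V_j\|_1\le2\|K\|_1$, we can write $(H_T*V_j)(t)=\mathbb E[\sigma_j1\{U_j\le t\}]$ with independent auxiliary pairs $(\sigma_j,U_j)$ such that $|\sigma_j|\le2\|K\|_1$. Symmetrization and Jensen's inequality give

$$\mathbb E\|e_0\|_\infty^2\le\frac4{n^2}\,\mathbb E\sup_t\Big(\sum_j\varepsilon_j\sigma_j1\{X_j'+U_j\le t\}\Big)^2.$$

Condition on everything except the signs and order the points $X_j'+U_j$. Doob's inequality bounds the right side by a constant times $1/n\le2\omega^2$.

*Step 2: short intervals.* We compare the sample with a more dispersed one, by a domination argument of the kind used in [17]. Let the $W_j$ be independent with densities $f_X*g_j*G$, and put

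$$h_0(t)=\sum_j\varepsilon_jw_j(t-X_j'),\qquad h(t)=\sum_j\varepsilon_jw_j(t-W_j).$$

By (3) and Lemma 2(a), there is $B=B(A)>1$ such that, for every $|x|\le1$, the density of $W_j-x$ is at least $1/B$ times that of $X_j'$.

Fix such an $x$. The $j$-th term of $h(\cdot+x)$ can then be generated as follows, independently for each $j$. With probability $1/B$ it is the $j$-th term of $h_0$. Otherwise it uses a fresh sign and an independent point drawn from the residual density. Under this coupling, the conditional expectation of $h(\cdot+x)$ given the signs and points of $h_0$ is $h_0/B$. Jensen's inequality yields

$$\mathbb E\mathcal M_y^1(h_0)^2\le B^2\,\mathbb E\mathcal M_{y+x}^1(h)^2,\qquad|x|\le1.$$

Integrate over $x$ and apply the Hardy-Littlewood maximal inequality in $L^2$ to $h1_{[y-2,y+2]}$. With symmetrization and (6), this gives

$$\mathbb E\mathcal M_y^1(e)^2\le4\,\mathbb E\mathcal M_y^1(h_0)^2\lesssim\int_{y-2}^{y+2}\sum_j(w_j^2*g_j*f_X*G)(t)\,dt\le8\omega^2.$$

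This holds for every $y$. Since $\mathcal M_y^1(e*K_b)\le\int|K_b(u)|\mathcal M_{y-u}^1(e)\,du$, Minkowski's inequality gives $\mathbb E\mathcal M_y^1(e-e*K_b)^2\lesssim\omega^2$.

*Step 3: long intervals.* The function

$$\Xi(x)=1\{x\ge0\}-\int_{-\infty}^xK_b(u)\,du\tag{10}$$

is bounded and rapidly decreasing, and $\Pi=e*\Xi$ is a primitive of $e-e*K_b$. By Minkowski's inequality, $\mathbb E\Pi(t)^2+\mathbb E\Pi'(t)^2\lesssim\omega^2$. On a unit interval $I$ we have $\sup_I\Pi^2\le2\int_I(\Pi^2+\Pi'^2)$. Hence

$$\mathbb E\sup_{|u|\ge1}\Big(\frac{\Pi(y+u)-\Pi(y)}u\Big)^2\lesssim\sum_{l\in\mathbb Z}\frac1{1+l^2}\int_{y+l}^{y+l+1}\mathbb E(\Pi^2+\Pi'^2)\lesssim\omega^2.$$

The three steps and the bound on the bias prove the lemma. ∎

**Proof of Proposition 2.1.** Let $\mu_X,\mu_Y$ have densities $f_X*G_T$ and $f_Y*G_T$. By Lemma 3 and Fatou's lemma,

$$\mathbb E|(\tilde\mu_X-\mu_X)(I)|^2\lesssim\omega_\zeta(T)^2$$

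for every half-line $I=[-\infty,y]$ or $[-\infty,y)$ with $y\in[-\infty,\infty]$. The analogous bound holds for the second sample.

Put $Q(v)=(\mu_X\otimes\mu_Y)\{x\le y+v\}=(F_Z*G_T*G_T)(v)$. Then

$$\tilde Q(v)-Q(v)=\int(\tilde\mu_X-\mu_X)[-\infty,y+v]\,\tilde\mu_Y(dy)-\int(\tilde\mu_Y-\mu_Y)[-\infty,x-v)\,\mu_X(dx).$$

Both integrals are taken against probability measures, and $\tilde\mu_Y$ is independent of $\tilde\mu_X$. Jensen's inequality and conditioning therefore give

$$\mathbb E|\tilde Q(v)-Q(v)|^2\lesssim\omega_\zeta(T)^2+\omega_\eta(T)^2$$

uniformly in $v$. Since $J$ is even and $J*G*G=K$, we have $\int J_TQ=(F_Z*K_T)(0)$. Minkowski's inequality in (8) completes the proof. ∎

Theorem 2.2 requires two more lemmas. The first compares $\omega_\zeta(T)$, which involves arbitrary measures, with $\rho_\zeta$, which involves smooth densities. Put $\kappa=s+1$.

**Lemma 4** There is $c_1=c_1(A,s,C)$ such that $\min(\omega_\zeta(T),T^{-\kappa})\le c_1\rho_\zeta$ for all $T\ge1$.

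**Proof.** An integrable function $h$ with spectrum in $[-T,T]$ satisfies $h=h*K_{4T}$, and therefore

$$\|h\|_{(s)}\lesssim T^s\|h\|_\infty.\tag{11}$$

Choose $p,q$ with $D(p,q)\le1$ such that $U=H_T*(p-q)$ has $U(0)\ge\omega/2$. By the symmetry and translation invariance of $D$, we have $\|U\|_\infty\le\omega$. The derivative $u=U'=G_T*(p-q)$ satisfies $\|u\|_1\le2$ and $u=u*K_{4T}=U*(K_{4T})'$. Hence $\|u\|_\infty\lesssim T\omega$.

Fix $c$ with $|K_4|\le cG$, and put $v=c|u|*G_T$. Then $v\ge|u|$, $\int v\le2c$ and $\|v\|_\infty\lesssim T\omega$. By (11), $\|v\pm u\|_{(s)}\lesssim T^\kappa\omega$.

Fix $\delta>0$ with $\|G_\delta\|_{(s)}\le C/2$. Define

$$z_\pm=\Big(1-\lambda\int v\Big)\,G_\delta*G_T*\frac{p+q}2+\lambda(v\pm u),\qquad\lambda=c_2\min\Big(1,\frac{T^{-\kappa}}\omega\Big).$$

For $c_2$ small, $\lambda\int v\le1/2$ and $z_\pm\in\Sigma_{s,C}$. Lemma 2(a) and (3) give $G_\delta*g_j\gtrsim g_j$, so

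$$(z_++z_-)*g_j\gtrsim G_T*(p+q)*g_j.$$

It follows that $D(z_+,z_-)\lesssim\lambda^2D(G_T*p,G_T*q)\le c_2^2$. After decreasing $c_2$, we have $D(z_+,z_-)\le1$. Thus $\rho_\zeta\ge2\lambda U(0)\ge\lambda\omega$, as required. ∎

**Lemma 5** Let $\mathfrak G$ be one of the three classes, and let $(p,f),(q,f)\in\mathfrak G$. Put $\vartheta=|\theta(p,f)-\theta(q,f)|$.

(a) If $D_\zeta(p,q)\le1$, then $\mathcal R(\mathfrak G)\ge\vartheta/12$. The same holds with the roles of the samples exchanged.

(b) If the errors are identically distributed within each sample and $D_{\zeta-\eta}(p,q)\le1$, then $\mathcal R^U(\mathfrak G)\ge\vartheta/12$.

**Proof.** Each class is convex in either coordinate, symmetric in the two coordinates, and invariant under common translations. Shrink $p,q$ by $1/2$. The divergence is then at most $1/4$, and the two values $\theta_\pm$ of the functional differ by $\vartheta/2$.

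Suppose that, under laws $P_\pm$, a statistic $S$ satisfies $|\mathbb E_\pm S-\theta_\pm|\le R$ and $\mathbb E_\pm(S-\theta_\pm)^2\le R'^2$. Centre $S$ at $(\theta_++\theta_-)/2$ and factor the difference of the densities as a difference of squares. The Cauchy-Schwarz inequality gives

$$\frac\vartheta2-2R\le|\mathbb E_+S-\mathbb E_-S|\le d_{\mathrm H}(P_+,P_-)\Big(2R'+\frac\vartheta2\Big).\tag{12}$$

For (a), let $P_\pm$ be the laws of all the data, and let $R=R'$ be the maximal risk of an estimator. Squared Hellinger distance is subadditive over products, so $d_{\mathrm H}(P_+,P_-)\le1/2$. Now (12) gives $R\ge\vartheta/12$.

For (b), let $R$ be the maximal risk of a pairwise average, and put $S=\Delta(X_1',Y_1')$. The average has mean $\mathbb ES$ and variance

$$\frac{\operatorname{Var}S+(m-1)\operatorname{Var}\mathbb E(S|X_1')+(n-1)\operatorname{Var}\mathbb E(S|Y_1')}{nm}\ge\frac{\operatorname{Var}S}{nm}.$$

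Thus $|\mathbb ES-\theta|\le R$ and $\mathbb E(S-\theta)^2\le nmR^2$ throughout $\mathfrak G$.

Translate both densities by a common random amount $\tau$ with density $G_\delta$, and let $P_\pm$ be the resulting laws of $(X_1',Y_1')$. The translation does not change $\theta_\pm$, so (12) applies with $R'=\sqrt{nm}\,R$.

In terms of the untranslated variables, observing the translated pair is equivalent to observing $(X_1'-Y_1',\,Y_1'+\tau)$. The $L^1$ distance between its law and that of $(X_1'-Y_1',\,\tau)$ is at most $\mathbb E\|G_\delta(\cdot-Y_1')-G_\delta\|_1$, which tends to zero as $\delta\to0$. So $d_{\mathrm H}(P_+,P_-)$ tends to the Hellinger distance between the two laws of

$$X_1'-Y_1'=X_1+(\zeta_1-\eta_1)-Y_1.$$

Subtracting the independent variable $Y_1$ cannot increase this distance, so it is at most $(4nm)^{-1/2}$. Letting $\delta\to0$ in (12) again gives $R\ge\vartheta/12$. ∎

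**Proof of Theorem 2.2.** Take $p,q$ as in (5), and let $f$ be uniform on $[-\epsilon,\epsilon]$. Convolution with $f$ does not increase the Hölder norm, so $(p,f),(q,f)\in\mathfrak H_{s,C}$. As $\epsilon\to0$, the difference $\theta(p,f)-\theta(q,f)$ tends to $F_p(0)-F_q(0)$. Lemma 5(a) gives the lower bound $\rho_\zeta/12$, and exchanging the samples gives $\rho_\eta/12$.

For the upper bound, put $\rho=\max(\rho_\zeta,\rho_\eta)$, which is positive by Lemma 4. If $2c_1\rho>1$, a constant estimator suffices. Otherwise choose $T\ge1$ with $T^{-\kappa}=2c_1\rho$. Lemma 4 then forces $\omega_\zeta(T),\omega_\eta(T)\le c_1\rho$.

All moments of $K$ of positive order vanish. Hence Taylor's formula gives $|(F_Z*K_T)(0)-\theta|\lesssim T^{-\kappa}$ on $\mathfrak H_{s,C}$. By Proposition 2.1, the risk of $\hat\theta_T$ is at most a constant times

$$T^{-\kappa}+\omega_\zeta(T)+\omega_\eta(T),\tag{13}$$

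which is at most $4c_1\rho$.

In the one-sample problem, (12) gives the lower bound $\rho_\zeta/12$ in the same way. For the upper bound, choose $T$ as above with $\rho_\zeta$ in place of $\rho$. By Lemma 3, the statistic $\int(J*G)_T\,\tilde M_X$ estimates $(F_X*K_T)(0)$ with root mean square error $\lesssim\omega_\zeta(T)\le c_1\rho_\zeta$, and the bias is bounded as before. ∎

To prove Theorem 2.3, we bound $\omega_\zeta(T)$ from above and then construct pairs for Lemma 5. From now on $g_{\zeta,j}=g$, and constants may depend on $g$. Under (P) we take $d=1$; for general $d$ the lattice $\mathbb Z$ is replaced by $d\mathbb Z$. Let $u_L$ be the uniform distribution on $\{1,\dots,L\}$. We repeatedly use

$$\|h\|_1^2\lesssim\int(1+x^2)|h|^2\asymp\int\big(|h^{\mathcal F}|^2+|(h^{\mathcal F})'|^2\big).\tag{14}$$

**Lemma 6** If $g$ satisfies (3) and either (S) or (P), then for all $T\ge1$ and all integers $L\ge1$,

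$$\omega_\zeta(T)\lesssim L^{-1}+L^{\nu-1}T^{a-1/2}n^{-1/2}.$$

**Proof.** Put $\|w\|_*^2=\sup_x\int_x^{x+1}|w|^2$. By (3), $\|w^2*g\|_\infty\lesssim\|w\|_*^2$. For bounded real $w$ and $D(p,q)\le1$, the Cauchy-Schwarz inequality gives $|(w*g*(p-q))(0)|\lesssim\|w\|_*n^{-1/2}$. Hence

$$\omega_\zeta(T)\lesssim\|w*g-H_T\|_\infty+\|w\|_*n^{-1/2}.$$

By Lemma 2(b) and (10), $H_T=(H_T*V)*g+\xi$, where $\xi=G_T*\Xi$ and $\|H_T*V\|_\infty\lesssim1$. So it suffices to find a bounded $w$ with

$$\|w*g-\xi\|_\infty\lesssim L^{-1},\qquad\|w\|_*\lesssim L^{\nu-1}T^{a-1/2}.\tag{15}$$

A complex $w$ may be replaced by its real part. Note that

$$\xi^{\mathcal F}(t)=G^{\mathcal F}(t/T)\,\frac{1-K^{\mathcal F}(t/b)}{-it}$$

is Lipschitz and vanishes outside $[-T,T]$, and that it and its derivative are $O(\langle t\rangle^{-1})$.

*Case (P).* Define $\chi$ by $\chi^{\mathcal F}=(-it)^\nu\xi^{\mathcal F}/\phi$. By (14), $\int(1+x^2)|\chi|^2\lesssim T^{2a-1}$.

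The function $(1-u_L^{\mathcal F})/(1-e^{it})$ is a polynomial in $e^{it}$ with $L$ coefficients, all in $[0,1]$. Its $\nu$-th power $\sum_l\gamma_le^{ilt}$ therefore has $|\gamma_l|\le L^{\nu-1}$. Put $w=\sum_l\gamma_l\chi(\cdot-l)$. Then

$$\|w\|_*\le L^{\nu-1}\sup_x\sum_l\|\chi\|_{L^2[x+l,x+l+1]}\lesssim L^{\nu-1}T^{a-1/2}.$$

Also $(w*g)^{\mathcal F}=(1-u_L^{\mathcal F})^\nu\xi^{\mathcal F}$. Thus $w*g-\xi$ is a combination of integer translates of $\xi$ with coefficients at most $2^\nu/L$ in modulus. Since

$$\sup_x\sum_l|\xi(x-l)|\le\sup_x\sum_l|\Xi(x-l)|<\infty,$$

we obtain (15).

*Case (S).* There is $\epsilon\in(0,1)$ such that $|(g^{\mathcal F})'|\asymp\langle t\rangle^{-a}$ within distance $2\epsilon$ of every zero $t_l$ of $g^{\mathcal F}$. As $g^{\mathcal F}$ is real, the zeros are more than $2\epsilon$ apart. Moreover, $|g^{\mathcal F}|\asymp\langle t\rangle^{-a}$ at distance at least $\epsilon/2$ from all zeros. Indeed, where $\langle t\rangle^a|g^{\mathcal F}(t)|$ is sufficiently small, (S) forces a change of sign within distance $\epsilon/2$.

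Let $\psi$ be smooth, equal to $1$ on $[-\epsilon/2,\epsilon/2]$ and supported in $[-\epsilon,\epsilon]$. Define $\xi_l$ by $\xi_l^{\mathcal F}=\xi^{\mathcal F}\psi(\cdot-t_l)$; it vanishes unless $|t_l|\le T+1$. Define $v$ and $v_l$ by

$$v^{\mathcal F}=\frac{\xi^{\mathcal F}-\sum_l\xi_l^{\mathcal F}}{g^{\mathcal F}},\qquad v_l^{\mathcal F}(t)=\frac{(t-t_l)\,\xi_l^{\mathcal F}(t)}{g^{\mathcal F}(t)}.$$

Then $v$ is bounded and $\|v\|_2^2\lesssim T^{2a-1}$. Using

$$\frac{g^{\mathcal F}(t)}{t-t_l}=\int_0^1(g^{\mathcal F})'\big(t_l+y(t-t_l)\big)\,dy$$

and (14), we get $\|v_l\|_1\lesssim\langle t_l\rangle^{a-1}$. Put

$$k_l(x)=-i\int_0^\infty e^{-it_ly}v_l(x-y)\,dy.$$

This function is bounded by $\|v_l\|_1$ and has spectrum in $[t_l-\epsilon,t_l+\epsilon]$. Since $v_l*g=i\xi_l'-t_l\xi_l$,

$$(k_l*g)(x)=-\int_0^\infty\frac{\partial}{\partial y}\big[e^{-it_ly}\xi_l(x-y)\big]dy=\xi_l(x).$$

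Hence $w=v+\sum_lk_l$ satisfies $w*g=\xi$. For each $x$, the functions $k_l\,G(\cdot-x)$ belong to $L^2$ and their spectra have bounded overlap. Plancherel's theorem gives

$$\Big\|\sum_lk_l\Big\|_*^2\lesssim\sum_l\|k_l\|_\infty^2\lesssim\sum_{|t_l|\le T+1}\langle t_l\rangle^{2a-2}\lesssim T^{2a-1}.$$

This proves (15) with $\nu=1$. ∎

**Lemma 7** Let $\kappa=2\beta+1$, and let $g$ satisfy (3) and either (S) or (P). There are pairs $(z_+,f),(z_-,f)\in\mathfrak F_{\beta,C}$ such that

$$D_\zeta(z_+,z_-)\le1,\qquad\theta(z_+,f)-\theta(z_-,f)\gtrsim r_n(g).$$

Under (P), both pairs belong to $\mathfrak S_{\beta,C}$.

**Proof.** Let $\Psi\ne0$ be a real even Schwartz function with $\Psi^{\mathcal F}\ge0$ supported in $\frac14\le|t|\le\frac12$. Normalize it so that $|\Psi'|\le G$. Fix $\delta\le1/8$ with $\int|G_\delta^{\mathcal F}|(1+t^2)^\beta dt\le C/2$. Let $T=T_0n^{1/(2\nu\kappa+2a-1)}$ with $T_0$ large, and let $c\le1/2$ be a small constant. We choose a probability measure $\pi$, a signed measure $\sigma$ and a number $\lambda$ as follows.

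* Under (S), $\pi=\sigma$ is the unit mass at $0$, and $\lambda=cT^{-\kappa}$.
* Under (P), put $L=\lceil T^\kappa\rceil$, $\pi=u_L^{*(\nu+1)}$, $\sigma^{\mathcal F}=(1-e^{it})^\nu\pi^{\mathcal F}$ and $\lambda=c$.

Under (P), the total variation norm satisfies $\|\sigma\|\le(2/L)^\nu$. Also $|\pi^{\mathcal F}|\le|u_L^{\mathcal F}|^2$, whose mean over a period is $1/L$. In both cases, therefore,

$$\lambda\|\sigma\|\lesssim T^{-\nu\kappa},\qquad\lambda T^{2\beta}\int_{-T}^T|\pi^{\mathcal F}|\lesssim c.\tag{16}$$

Define the probability densities

$$z_\pm=(1-\lambda)\,G_\delta*\frac{|\sigma|}{\|\sigma\|}+\lambda\,\pi*(G\pm\Psi')_T.$$

For $c$ small, (16) gives

$$\int|z_\pm^{\mathcal F}|(1+t^2)^\beta dt\le C.\tag{17}$$

We have $(z_+-z_-)*g=2\lambda\,\sigma*\chi$. Here $\chi^{\mathcal F}(t)$ is $(\Psi')^{\mathcal F}(t/T)$ multiplied by $g^{\mathcal F}(t)$ under (S), and by $\phi(t)(-it)^{-\nu}$ under (P). In both cases (14) yields $\int(1+x^2)|\chi|^2\lesssim T^{1-2a}$. By Lemma 2(a),

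$$((z_++z_-)*g)(x)\gtrsim\sum_l\frac{|\sigma_l|}{\|\sigma\|}\,\frac1{1+(x-l)^2}.$$

The Cauchy-Schwarz inequality in $l$, followed by (16), now gives

$$D_\zeta(z_+,z_-)\lesssim n\lambda^2\|\sigma\|^2\int(1+x^2)|\chi|^2\lesssim nT^{-(2\nu\kappa+2a-1)}.$$

Thus $D_\zeta(z_+,z_-)\le1$ for $T_0$ large.

It remains to choose $f$. For any density $f$,

$$\theta(z_+,f)-\theta(z_-,f)=2\lambda\sum_l\pi_l\int\Psi(T(y-l))f(y)\,dy.\tag{18}$$

Under (S), take $f$ uniform on a sufficiently short interval around $0$. Both pairs lie in $\mathfrak F_{\beta,C}$ by (17), and (18) is at least $\lambda\Psi(0)\asymp T^{-\kappa}$.

Under (P), take $f=(z_++z_-)/2$. Characteristic functions are bounded by one, so (17) puts both pairs in $\mathfrak S_{\beta,C}$. The part of $f$ containing $G_\delta$ contributes nothing to (18), since its spectrum is disjoint from that of $\Psi(T\cdot)$. The function $\Lambda=\Psi*G$ is a Schwartz function with $\Lambda(0)>0$, and (18) equals

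$$2\lambda^2\sum_{l,l'}\pi_l\pi_{l'}\Lambda(T(l'-l))\ge2\lambda^2\Big(\sum_l\pi_l^2\Big)\Big(\Lambda(0)-\sum_{l\ne0}|\Lambda(Tl)|\Big).$$

The last factor exceeds $\Lambda(0)/2$ for $T_0$ large. The measure $\pi$ has at most $(\nu+1)L$ atoms, so $\sum_l\pi_l^2\gtrsim1/L\asymp T^{-\kappa}$. Since $T^{-\kappa}\asymp r_n(g)$, the lemma follows. ∎

**Proof of Theorem 2.3.** Choose $T\ge1$ by $T^{-\kappa}=\max(r_n(g_\zeta),r_m(g_\eta))$, and put $L=\lceil T^\kappa\rceil$. For the parameters $a,\nu$ of $g_\zeta$ we have $n\ge T^{2\nu\kappa+2a-1}$, so Lemma 6 gives $\omega_\zeta(T)\lesssim T^{-\kappa}$. In the same way, $\omega_\eta(T)\lesssim T^{-\kappa}$. The risk bound (13) is valid for every $T\ge1$, and with $s=2\beta$ it gives the upper bound on $\mathfrak H_{2\beta,C}$.

Lemmas 5(a) and 7, applied to each sample in turn, give the lower bound on $\mathfrak F_{\beta,C}$. They give it on $\mathfrak S_{\beta,C}$ when both densities satisfy (P). The inclusions (4) complete the proof. ∎

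**Proof of Theorem 2.4.** For the first assertion, take $p,q\in\Sigma_{s,C}$ with $D_{\zeta-\eta}(p,q)\le1$. Apply Lemma 5(b) with $f$ uniform on $[-\epsilon,\epsilon]$, and let $\epsilon\to0$.

Now let $g_\zeta=g_\eta=g$ satisfy (P). The density of $\zeta_1-\eta_1$ satisfies (3) with a larger constant, and its Fourier transform is

$$|g^{\mathcal F}(t)|^2=|\phi(t)|^2e^{-i\nu t}\Big(\frac{e^{it}-1}{it}\Big)^{2\nu}.$$

So it satisfies (P) with parameters $2a$ and $2\nu$. Apply Lemma 7 to this density with $nm$ observations, and then apply Lemma 5(b). We obtain

$$\mathcal R^U(\mathfrak S_{\beta,C})\gtrsim(nm)^{-\kappa/(4\nu\kappa+4a-1)}.$$

For $n=m$ this is the stated bound, and by (4) it holds on all three classes. The order of $\mathcal R(\mathfrak G)$ is given by Theorem 2.3. ∎

## REFERENCES

[1] D. Bamber, The area above the ordinal dominance graph and the area below the receiver operating characteristic graph, *Journal of Mathematical Psychology*, vol. 12, pp. 387-415, 1975.

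[2] D. Belomestny and A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, *The Annals of Statistics*, vol. 49, 2021. arXiv:1907.11024.

[3] C. Butucea, Goodness-of-fit testing and quadratic functional estimation from indirect observations, *The Annals of Statistics*, vol. 35, pp. 1907-1930, 2007.

[4] T. T. Cai and M. G. Low, Nonquadratic estimators of a quadratic functional, *The Annals of Statistics*, vol. 33, pp. 2930-2956, 2005.

[5] M. Coffin and S. Sukhatme, Receiver operating characteristic studies and measurement errors, *Biometrics*, vol. 53, pp. 823-837, 1997.

[6] I. Dattner, Deconvolution of $P(X<Y)$ with supersmooth error distributions, *Statistics and Probability Letters*, vol. 83, pp. 1880-1887, 2013.

[7] I. Dattner, A. Goldenshluger, and A. Juditsky, On deconvolution of distribution functions, *The Annals of Statistics*, vol. 39, pp. 2477-2501, 2011.

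[8] I. Dattner, M. Reiß, and M. Trabs, Adaptive quantile estimation in deconvolution with unknown error distribution, *Bernoulli*, vol. 22, pp. 143-192, 2016.

[9] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, *The Annals of Statistics*, vol. 19, pp. 633-667, 1991.

[10] B. van Es, G. Jongbloed, and M. van Zuijlen, Isotonic inverse estimators for nonparametric deconvolution, *The Annals of Statistics*, vol. 26, pp. 2395-2406, 1998.

[11] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, *The Annals of Statistics*, vol. 19, pp. 1257-1272, 1991.

[12] K. Fan, Minimax theorems, *Proceedings of the National Academy of Sciences USA*, vol. 39, pp. 42-47, 1953.

[13] A. Goldenshluger and T. Kim, Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation, 2021. arXiv:2101.02491.

[14] A. Juditsky and A. Nemirovski, Nonparametric estimation by convex programming, *The Annals of Statistics*, vol. 37, pp. 2278-2300, 2009.

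[15] J. Kim and L. J. Gleser, SIMEX approaches to measurement error in ROC studies, *Communications in Statistics - Theory and Methods*, vol. 29, pp. 2473-2491, 2000.

[16] S. Kotz, Y. Lumelskii, and M. Pensky, *The Stress-Strength Model and its Generalizations*, World Scientific, 2003.

[17] S. Kwapień and W. A. Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser, 1992.

[18] C. X. Phuong and L. T. H. Thuy, Deconvolution of $P(X<Y)$ with unknown error distributions, *Communications in Statistics - Theory and Methods*, 2020. doi:10.1080/03610926.2020.1849722.

[19] Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[20] D. D. Trong and T. T. Q. Nguyen, Nonparametric estimation of $\mathbb P(X<Y)$ with Laplace error densities, 2021.

[21] D. D. Trong, T. T. Q. Nguyen, and N. N. Lan, Heteroscedastic deconvolution of $P(X<Y)$ with compactly supported error densities, *Journal of Statistical Theory and Practice*, 2019. doi:10.1007/s42519-019-0050-y.

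[22] D. D. Trong, T. T. Q. Nguyen, and C. X. Phuong, Deconvolution of $P(X<Y)$ with compactly supported error densities, *Statistics and Probability Letters*, vol. 123, pp. 171-176, 2017.
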